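# Exact Worst-Case Stability Thresholds for Personalized Federated Learning with Top-α Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the personalized federated learning (FL) scheme of Guo, Liu and Lorenzo, every device updates its local head in each round, while only the fraction $\alpha$ of devices with the largest gradient norms updates the shared backbone. Their convergence bound contains a personalization bias that persists as the stepsizes shrink. This work determines when that term can be removed, for smooth losses whose heads satisfy the Polyak–Łojasiewicz (PL) condition. Let $\lambda$ be the backbone-to-head stepsize ratio, multiplied by the squared ratio of the cross-Lipschitz constant to the PL constant. Its critical value is $1/(1-2\alpha)$ for $\alpha\le1-1/\sqrt2$ and $(3+2\sqrt2)\alpha/(1-\alpha)$ beyond. Below this value, and with small stepsizes, no personalization floor remains under any scheduler with bounded selection error. Above it, for every rational $\alpha<1$ and a suitable number of devices, we construct a noiseless instance with zero selection bias and a strongly convex global objective on which top-$\alpha$ scheduling diverges exponentially, however small the stepsizes. If gradient dissimilarity is also bounded, the critical value for top-$\alpha$ scheduling is $1/(1-2\alpha)$ for $\alpha\le1/3$ and $4\alpha/(1-\alpha)^2$ beyond. Full participation has no finite threshold.

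## I. Introduction

FL trains a model across devices that keep their data private. When the server is an unmanned aerial vehicle (UAV), its battery limits how many devices can upload in a round. When the data are heterogeneous, it is also useful to split the model into a shared backbone and local heads [2].

Guo et al. [1] combine the two ideas. All heads are updated with stepsize $\gamma$, and the top-$\alpha$ devices by gradient norm update the backbone with stepsize $\eta$. Their bound on the average squared gradient has a floor of order $(\beta_{\rm sel}+\bar E)^2$, where $\beta_{\rm sel}$ is the selection bias. With their bound $L_{\theta\phi}/\mu$ on the Lipschitz constant of the optimal heads, the personalization bias is

$$
\bar E=\lambda\bar G+\frac{L_{\theta\phi}\sigma_\phi}{\mu},\qquad \lambda:=\frac{\eta}{\gamma}\Big(\frac{L_{\theta\phi}}{\mu}\Big)^2. \tag{1}
$$

Here $L_{\theta\phi}$ is the cross-Lipschitz constant, $\mu$ is the PL constant of the heads, $\sigma_\phi$ is the head noise level, and $\bar G$ is a supremum of gradient norms along the run. The quantity $\bar G$ is not known in advance to be finite, and shrinking both stepsizes leaves $\lambda$ unchanged.

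This work shows that $\bar E$ can be removed below an explicit value of $\lambda$, and cannot be replaced by any finite quantity above it. All results concern one gradient step per round, equal device weights, and the smoothness and PL assumptions of [1]. The contributions are the following.

- We prove a convergence bound without $\bar E$ for small stepsizes and $\lambda<\Lambda(\alpha)$, with $\Lambda$ given in (4). It holds for every scheduler with bounded selection error, and only the selection bias leaves a floor.
- We show that $\Lambda(\alpha)$ is optimal for every rational $\alpha<1$. Above it, top-$\alpha$ scheduling can diverge exponentially with scalar parameters, exact gradients, zero selection bias and optimally initialized heads.
- We determine what ranking by norm gains when gradient dissimilarity is bounded. The exact threshold is then $\Lambda_{\rm top}(\alpha)$, also given in (4). It equals $\Lambda(\alpha)$ for $\alpha\le1-1/\sqrt2$, and grows like $(1-\alpha)^{-2}$ rather than $(1-\alpha)^{-1}$ as $\alpha\to1$.

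Section II discusses earlier work and Section III gives the model. Section IV describes the thresholds, Section V evaluates them, and Section VI concludes. Formal statements and proofs are in the Appendix.

## II. Related Works

### A. Personalized Federated Learning

Arivazhagan et al. [2] propose personalization layers. Pillutla et al. [3] analyze shared and personal parameters for nonconvex losses, and Chen et al. [4] sharpen their rates. These analyses sample devices uniformly and need no separation of timescales. In [1], by contrast, the schedule depends on the current heads and all heads are updated. The closest earlier guarantee for that algorithm is the one in [1].

### B. Device Scheduling

Cho et al. [5] analyze selection by local loss and obtain a nonvanishing bias term. Chen et al. [6] sample by update norm and reweight to remain unbiased. Wang and Ji [7] treat general participation patterns. These works have no personal parameters, so the feedback between heads and schedule studied here does not arise.

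### C. Two-Timescale Methods

For minimax problems, Lin et al. [8] and Yang et al. [9] prove convergence under a timescale separation quadratic in the condition number. Li et al. [10] identify the threshold for local convergence. Ha [11] shows that the quadratic order is necessary for gradient descent ascent in nonconvex-PL games. Yashwanth et al. [12] use a separation of the same order in federated Stackelberg optimization. In those problems the two blocks have different goals. Here both blocks minimize the same loss, and the instability comes from scheduling alone. We know of no earlier result that locates a threshold as a function of the participation fraction.

Potentials that add the inner gap to the outer objective are standard [9]. Ours is a nonlinear storage function in the sense of Willems [13], defined by a scalar minimization similar to that of Rockafellar and Uryasev [14]. The divergent instance resembles the coupled ratchet models of Jülicher and Prost [15].

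## III. Personalized Federated Learning with Device Scheduling

There are $K$ devices with losses $F_k(\theta,\phi_k)$, where $\theta$ is the backbone and $\phi_k$ is the head of device $k$. We write $\operatorname{avg}$ for the average over all $K$ devices. The global objective is

$$
F(\theta)=\operatorname{avg}f_k(\theta),\qquad f_k(\theta)=\min_\phi F_k(\theta,\phi)=F_k(\theta,\phi_k^\star(\theta)). \tag{2}
$$

In round $t$, device $k$ computes $G_k=\nabla_\theta F_k(\theta(t),\phi_k(t))+\zeta_k$, where $\zeta_k$ is noise. A scheduler picks a set $S_t$ of $m=\alpha K$ devices, possibly using all current gradients. The *top-$\alpha$* scheduler picks the $m$ largest values of $\|G_k\|$, with arbitrary tie-breaking.

Datasets have equal size, as in the experiments of [1]. The intra-UAV and inter-UAV aggregations then form a plain average, and the updates are

$$
\begin{aligned}
\theta(t+1)&=\theta(t)-\eta v,\qquad v=\frac1m\sum_{k\in S_t}G_k,\\
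\phi_k(t+1)&=\phi_k(t)-\gamma\big[\nabla_\phi F_k(\theta(t),\phi_k(t))+\upsilon_k\big],\qquad k=1,\dots,K,
\end{aligned}\tag{3}
$$

where $\upsilon_k$ is the head noise. The initial point is deterministic.

## IV. Problem Formulation and Solution

### A. Problem Formulation

We seek the largest range of $\lambda$, depending only on $\alpha$, in which (3) has a guarantee for every instance and all sufficiently small stepsizes. We consider two classes of instances. The first has smooth losses, PL heads, bounded noise and bounded selection error, as in [1] (Assumptions 1–4). The second also has bounded gradient dissimilarity (Assumption 5).

### B. Solution

The thresholds for the two classes are, respectively,

$$
\Lambda(\alpha)=\begin{cases}\dfrac1{1-2\alpha},&\alpha\le\alpha_0,\\[2mm](3+2\sqrt2)\dfrac{\alpha}{1-\alpha},&\alpha\ge\alpha_0,\end{cases}
\qquad
\Lambda_{\rm top}(\alpha)=\begin{cases}\dfrac1{1-2\alpha},&\alpha\le\frac13,\\[2mm]\dfrac{4\alpha}{(1-\alpha)^2},&\alpha\ge\frac13,\end{cases}\tag{4}
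$$

where $\alpha_0=1-1/\sqrt2$ and $\Lambda(1)=\infty$. The case in which $\lambda$ equals the threshold is not settled here.

### C. Convergence Analysis

*a) Convergence Guarantee:* Under Assumptions 1–4, fix $\lambda<\Lambda(\alpha)$ and take $\eta$ and $\gamma$ proportional to $T^{-1/2}$. For large $T$, Theorem 1 gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta(t))\|^2=\mathcal O(T^{-1/2})+\mathcal O(\beta^2).
$$

Here $\beta$ is the selection bias, including any bias in the selected noise. Theorem 2 extends the range to $\lambda<\Lambda_{\rm top}(\alpha)$ for top-$\alpha$ scheduling under Assumption 5, with a floor set by dissimilarity and backbone noise. Theorem 3 shows that neither threshold can be raised.

*b) Key Factors in Stability:* The following informal calculation explains the divergence. Let each optimal head $\phi_k^\star(\theta)$ be a fine sawtooth with slopes close to $\pm1$. Stagger the teeth so that $j<K/2$ devices are on a falling segment at every $\theta$. If the backbone moves at speed $w$, each head follows only the mean slope, and it lags by $(1-2j/K)w/\gamma$.

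A lagging head resists the motion on a rising segment and drives it on a falling segment. Most devices resist, so full participation damps the motion. If the falling segments are slightly steeper, however, top-$\alpha$ scheduling selects the driving devices first. For $j\le m$, the motion then sustains itself when

$$
\frac\eta\gamma\cdot\frac{2j-m}{m}\cdot\frac{K-2j}{K}>1 .
$$

Optimizing over $j$ gives $\Lambda_{\rm top}$. Filling some slots with devices whose large gradients cancel gives $\Lambda$.

## V. Numerical Values

Table I evaluates (4). No simulation is involved.

**Table I. Critical values of $\lambda$**

| $\alpha$ | 0.1 | 5/24 | 0.25 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| $\Lambda(\alpha)$ | 1.25 | 12/7 | 2 | 5.83 | 13.6 | 52.5 |
| $\Lambda_{\rm top}(\alpha)$ | 1.25 | 12/7 | 2 | 8 | 31.1 | 360 |

The main configuration in [1] has $K=24$, $m=\lceil0.2K\rceil=5$ and $\eta=\gamma$. For small stepsizes, a worst-case guarantee therefore holds when $L_{\theta\phi}/\mu<\sqrt{12/7}\approx1.31$ and fails when this ratio is larger. This does not say that the networks trained in [1] diverge.

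Guo et al. suggest that scheduling more devices may increase the personalization bias. For worst-case stability the effect is the opposite, since both thresholds increase with $\alpha$.

## VI. Conclusion

For smooth losses with PL heads, the personalization bias of (3) has a sharp transition. Below the thresholds in (4), it vanishes with the stepsizes. Above them, it alone can drive the backbone to infinity.

The thresholds are exact among conditions on $(\alpha,\lambda)$. The backbone smoothness constant of our instances is finite, but it grows as $\lambda$ approaches the threshold. Future work could determine the threshold when that constant is also prescribed, or when unscheduled heads are frozen.

## Appendix: Stability Analysis of Scheduled Personalized FL

### Decomposition and Assumptions

Let $\mathbb E_t$ denote expectation given the history before round $t$. A superscript $+$ denotes the value in the next round. Define

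$$
g=\nabla F(\theta(t)),\qquad \xi_k=\nabla f_k(\theta(t))-g+\zeta_k,\qquad b=\frac1m\sum_{k\in S_t}\xi_k .
$$

**Assumption 1 (Smoothness).** Each $F_k$ is continuously differentiable, $L_\theta$-smooth in $\theta$ and $L_\phi$-smooth in $\phi$. The gradient $\nabla_\theta F_k$ is $L_{\theta\phi}$-Lipschitz in $\phi$, with $L_{\theta\phi}>0$. The objective $F$ is $L_\theta$-smooth, and $F^\star=\inf F$ is finite.

**Assumption 2 (PL Heads).** We have $\|\nabla_\phi F_k\|^2\ge2\mu(F_k-f_k)$, where $0<\mu\le L_\phi$. The minimizer $\phi_k^\star(\theta)$ is unique and $(L_{\theta\phi}/\mu)$-Lipschitz in $\theta$.

**Assumption 3 (Head Noise).** $\mathbb E_t\upsilon_k=0$ and $\mathbb E_t\|\upsilon_k\|^2\le\sigma_\phi^2$.

**Assumption 4 (Selection Error).** Along the run, $\|\mathbb E_tb\|\le\beta$ and $\mathbb E_t\|b\|^2\le V$.

In the notation of [1], its assumptions imply Assumption 4 with

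$$
\beta=\beta_{\rm sel}+\sigma_\theta/\sqrt\alpha,\qquad V=2(\beta_{\rm sel}^2+\sigma_{\rm samp}^2/m+\sigma_\theta^2/\alpha).
$$

If the selected noise is centered, as the proof in [1] takes it to be, one can use $\beta=\beta_{\rm sel}$. We do not assume this, because $S_t$ depends on the noise.

The next assumption is used only where stated. It implies Assumption 4 with $\beta^2=V=H^2/\alpha$.

**Assumption 5 (Dissimilarity).** $\mathbb E_t\operatorname{avg}\|\xi_k\|^2\le H^2$.

Put $\ell=L_{\theta\phi}^2/\mu$ and $L=L_\theta+\ell$, so that $\lambda=\eta\ell/(\gamma\mu)$. Define

$$
R_k=F_k-f_k,\qquad r_k=\sqrt{2R_k},\qquad e_k=\nabla_\theta R_k,\qquad h_k=\nabla_\phi R_k .
$$

By the envelope theorem, $\nabla f_k(\theta)=\nabla_\theta F_k(\theta,\phi_k^\star(\theta))$. Hence $f_k$ is $L$-smooth and $G_k=g+e_k+\xi_k$. Moreover,

$$
\mu r_k^2\le\|h_k\|^2\le L_\phi r_k^2,\qquad \|e_k\|^2\le\ell r_k^2. \tag{5}
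$$

The first two inequalities follow from PL and smoothness. The third follows from the cross-Lipschitz bound and the quadratic growth $R_k\ge\frac\mu2\|\phi_k-\phi_k^\star\|^2$ of smooth $\mu$-PL functions [16].

### Bounding the Effect of the Heads

**Lemma 1 (Head Recursion).** *Under Assumptions 1–2, if $\gamma\le1/(2L_\phi)$, then*

$$
R_k^+\le R_k-\big[\eta\langle e_k,v\rangle+\gamma\mu(1-2\gamma L_\phi)r_k^2+\gamma\langle h_k,\upsilon_k\rangle\big]+L\eta^2\|v\|^2+2L_\phi\gamma^2\|\upsilon_k\|^2. \tag{6}
$$

*Proof.* Change $\phi$ by $y$, and then change $\theta$ by $x$. The function $R_k$ is $(2L_\theta+\ell)$-smooth in $\theta$, so it increases by at most

$$
\langle h_k,y\rangle+\tfrac{L_\phi}2\|y\|^2+\langle e_k,x\rangle+L_{\theta\phi}\|x\|\|y\|+\big(L_\theta+\tfrac\ell2\big)\|x\|^2 .
$$

Since $L_{\theta\phi}^2\le\ell L_\phi$, the quadratic terms total at most $L\|x\|^2+L_\phi\|y\|^2$. Substitute $x=-\eta v$ and $y=-\gamma(h_k+\upsilon_k)$. Then use $\|h_k+\upsilon_k\|^2\le2\|h_k\|^2+2\|\upsilon_k\|^2$ and (5). ∎

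The next lemma produces the constant $\Lambda(\alpha)$. Its weights $p_k$ do not depend on the scheduled set.

**Lemma 2 (Storage Function).** *For $\alpha=m/K\in(0,1]$ there is a coordinatewise nondecreasing function $P:[0,\infty)^K\to[0,\infty)$, with weights $p_k=p_k(r)\in[0,r_k]$, such that:*

1. *$2P(r)=\operatorname{avg}p_kr_k$ and $\operatorname{avg}r_k^2\le4P(r)/\alpha$;*
2. *$P(r')\le P(r)+\operatorname{avg}p_k(r_k'-r_k)+\frac12\operatorname{avg}(r_k'-r_k)^2$ for all $r'$;*
3. *for every set $S$ of size $m$,*

$$
\Big(\operatorname{avg}\big|\mathbf 1_{k\in S}\,r_k-p_k\big|\Big)^2\le\frac{8\alpha P(r)}{\Lambda(\alpha)} .
$$

*Proof.* For $\alpha=1$, take $P=\frac12\operatorname{avg}r_k^2$ and $p_k=r_k$. For $\alpha=\frac14$, take $P=\frac14\operatorname{avg}r_k^2$ and $p_k=r_k/2$. In the latter case $\Lambda=2$, and property 3 is Jensen's inequality.

For the other values of $\alpha$, fix $D>0$ and define

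$$
M(r)=\min_{\tau\ge0}\Big\{\tfrac14\operatorname{avg}(r_k-\tau)_+^2+\tfrac D2\tau^2\Big\}.
$$

Let $\tau$ be the minimizer and put $q_k=\frac12(r_k-\tau)_+$. Then $r_k\le\tau+2q_k$, with equality when $q_k>0$. Stationarity in $\tau$ gives

$$
\operatorname{avg}q_k=D\tau,\qquad 2M=2\operatorname{avg}q_k^2+D\tau^2=\operatorname{avg}q_kr_k. \tag{7}
$$

We also have

$$
0\le M(r')-M(r)-\operatorname{avg}q_k(r_k'-r_k)\le\tfrac14\operatorname{avg}(r_k'-r_k)^2. \tag{8}
$$

The left inequality follows from joint convexity in $(r,\tau)$. The right one follows by keeping $\tau$ fixed.

For $\alpha<\frac14$, take $P=M$ and $p_k=q_k$. For $\alpha>\frac14$, take $P=\frac12\operatorname{avg}r_k^2-M$ and $p_k=r_k-q_k$. In both cases, (7) gives $2P=\operatorname{avg}p_kr_k$. Inequality (8) gives property 2 and $\partial P/\partial r_k=p_k/K\ge0$. Let $\Sigma$ denote the average in property 3.

*Case $\alpha<\frac14$.* Choose $D=\alpha/(1-4\alpha)$. By Cauchy–Schwarz,

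$$
\operatorname{avg}r_k^2\le\operatorname{avg}(\tau+2q_k)^2\le(1/D+2)\,2P\le2P/\alpha .
$$

The summand in $\Sigma$ is at most $\tau+q_k$ on $S$ and equals $q_k$ outside $S$. By (7) and Jensen's inequality,

$$
\Sigma\le(D+\alpha)\tau=\frac{2\alpha(1-2\alpha)}{1-4\alpha}\tau,\qquad 2P\ge D(2D+1)\tau^2=\frac{\alpha(1-2\alpha)}{(1-4\alpha)^2}\tau^2 .
$$

Thus $\Sigma^2\le8\alpha(1-2\alpha)P$.

*Case $\alpha>\frac14$.* Here $p_k\ge r_k/2$, so $\operatorname{avg}r_k^2\le4P$. The summand in $\Sigma$ equals $q_k$ on $S$ and is at most $\tau+q_k$ outside $S$. Hence $\Sigma\le(D+1-\alpha)\tau$.

For every $y\ge1/\sqrt2$,

$$
p_kr_k\ge(3+4y)\tau q_k+(1-2y^2)\tau^2. \tag{9}
$$

Indeed, if $q_k=0$, the right side is nonpositive. Otherwise $p_kr_k=(\tau+q_k)(\tau+2q_k)$, and the difference between the two sides is $2(q_k-y\tau)^2$.

If $\alpha\le\alpha_0$, choose $y=D=(1-3\alpha)/(4\alpha-1)$. This is at least $1/\sqrt2$ exactly when $\alpha\le\alpha_0$. Averaging (9) gives

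$$
2P\ge(D+1)(2D+1)\tau^2=\frac{\alpha(1-2\alpha)}{(4\alpha-1)^2}\tau^2,\qquad \Sigma\le\frac{2\alpha(1-2\alpha)}{4\alpha-1}\tau .
$$

If $\alpha>\alpha_0$, choose $y=1/\sqrt2$ and $D=1-\alpha$. Then

$$
2P\ge(3+2\sqrt2)(1-\alpha)\tau^2,\qquad\Sigma\le2(1-\alpha)\tau .
$$

Each pair of bounds gives property 3. ∎

**Lemma 3 (Ranking Inequality).** *Let $\frac14\le\alpha<1$, $\Lambda'=\Lambda_{\rm top}(\alpha)$ and $c_\alpha=\max\{\alpha,1-2\alpha\}$. Let $G_k=g+x_k$ be any vectors, and let $v$ be the mean of the $m$ with the largest norms. Then, with $\bar x=\operatorname{avg}x_k$,*

$$
\operatorname{avg}\|x_k\|^2+\Lambda'\langle\bar x,v\rangle+(\Lambda'-2c_\alpha)\langle g,v\rangle\ge\|\bar x+c_\alpha v\|^2 .
$$

*Proof.* Let $U$ be the mean of the unselected vectors, so that $\bar G:=\operatorname{avg}G_k=\alpha v+(1-\alpha)U$. The selected vectors have mean squared norm at least $\max\{\|v\|^2,\|U\|^2\}$. The others have mean squared norm at least $\|U\|^2$. Hence, for every $a\in[0,\alpha]$,

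$$
\operatorname{avg}\|G_k\|^2+\Lambda'\langle\bar G,v\rangle\ge(a+\Lambda'\alpha)\|v\|^2+(1-a)\|U\|^2+\Lambda'(1-\alpha)\langle U,v\rangle .
$$

For $\alpha\ge\frac13$, take $a=0$. The right side is then $\|\bar G+\alpha v\|^2/(1-\alpha)^2$.

For $\frac14\le\alpha\le\frac13$, take $a=(1-3\alpha)/(2-4\alpha)$, which lies in $[0,\alpha]$. The right side is then $(1-a)\|U+v\|^2$, while $\bar G+(1-2\alpha)v=(1-\alpha)(U+v)$.

In both cases, $\operatorname{avg}\|G_k\|^2+\Lambda'\langle\bar G,v\rangle\ge\|\bar G+c_\alpha v\|^2$. The claim follows on substituting $\operatorname{avg}\|x_k\|^2=\operatorname{avg}\|G_k\|^2-\|\bar G\|^2+\|\bar x\|^2$ and $g=\bar G-\bar x$. ∎

### One-Step Descent

For $\lambda<\Lambda(\alpha)$, define

$$
\delta=1-\sqrt{\frac{\lambda}{\Lambda(\alpha)}},\qquad A=1+\frac\lambda\alpha,\qquad N=\frac{\beta^2}\delta+\frac{6\eta LV}\alpha+\frac{4\gamma^2L_\phi\sigma_\phi^2}{\alpha\eta}.
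$$

Let $\pi_k=p_k/r_k\in[0,1]$, with $\pi_k=0$ if $r_k=0$. The following quantities are determined before round $t$:

$$
W=F(\theta)-F^\star+\frac{P(r)}\alpha,\qquad u=g+\frac1\alpha\operatorname{avg}\pi_ke_k,
$$

$$
Y^2=\frac{2\gamma\mu P}{\alpha\eta}=\frac{2\ell P}{\alpha\lambda},\qquad Z=\|u\|^2+Y^2 .
$$

**Lemma 4 (Descent).** *Under Assumptions 1–4, let $\lambda<\Lambda(\alpha)$ and $\max\{\eta L,\gamma L_\phi\}\le\alpha\delta/140$. For any scheduler,*

$$
\mathbb E_tW^+\le W-\tfrac12\eta\delta Z+\eta N,\qquad \|g\|^2\le AZ. \tag{10}
$$

*Proof.* Write the bracket in (6) as $r_ka_k$. If $r_k=0$, the bracket vanishes by (5), and we set $a_k=0$. Put $c_k=2L\eta^2\|v\|^2+4L_\phi\gamma^2\|\upsilon_k\|^2$. Lemma 1 gives

$$
r_k^+\le\tilde r_k:=\sqrt{(r_k-a_k)^2+c_k}.
$$

The triangle inequality in the plane gives $(\tilde r_k-r_k)^2\le a_k^2+c_k$. Therefore

$$
\begin{aligned}
p_k(\tilde r_k-r_k)+\tfrac12(\tilde r_k-r_k)^2&=\tfrac{\pi_k}2(\tilde r_k^2-r_k^2)+\tfrac{1-\pi_k}2(\tilde r_k-r_k)^2\\
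&\le-\pi_kr_ka_k+\tfrac12(a_k^2+c_k).
\end{aligned}
$$

By monotonicity and property 2 of Lemma 2, the average of the last line bounds $P(r^+)-P(r)$.

By (5), $|a_k|\le\eta\sqrt\ell\|v\|+\gamma\mu r_k+\gamma\sqrt{L_\phi}\|\upsilon_k\|$. Thus

$$
a_k^2+c_k\le5L\eta^2\|v\|^2+3\gamma^2\mu^2r_k^2+7L_\phi\gamma^2\|\upsilon_k\|^2 .
$$

The terms $\pi_k\langle h_k,\upsilon_k\rangle$ have conditional mean zero. Adding the smoothness inequality for $F$ and using property 1, we obtain

$$
\frac{\mathbb E_tW^+-W}\eta\le-\langle u,\mathbb E_tv\rangle-\Big(1-\frac{5\gamma L_\phi}\alpha\Big)Y^2+\frac{3\eta L}\alpha\mathbb E_t\|v\|^2+\frac{4\gamma^2L_\phi\sigma_\phi^2}{\alpha\eta}. \tag{11}
$$

Now $v=u+d+b$, where $d=\alpha^{-1}\operatorname{avg}(\mathbf 1_{k\in S_t}-\pi_k)e_k$. For every realization of $S_t$, (5) and property 3 give

$$
\|d\|\le\frac{\sqrt\ell}{\alpha}\sqrt{\frac{8\alpha P}{\Lambda(\alpha)}}=2(1-\delta)Y .
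$$

It follows that

$$
\langle u,\mathbb E_tv\rangle+Y^2\ge\delta Z-\beta\|u\|\ge\tfrac34\delta Z-\beta^2/\delta,\qquad \mathbb E_t\|v\|^2\le10Z+2V .
$$

The stepsize condition gives $(5\gamma L_\phi+30\eta L)/\alpha\le\delta/4$, so (11) implies the first claim.

Finally, $\|u-g\|^2\le\ell\alpha^{-2}\operatorname{avg}p_k^2\le2\ell P/\alpha^2=(\lambda/\alpha)Y^2$. Cauchy–Schwarz gives the second claim. ∎

### Main Convergence Results

Let $\Delta=F(\theta(0))-F^\star+\alpha^{-1}\operatorname{avg}R_k(\theta(0),\phi_k(0))$.

**Theorem 1 (Any Scheduler).** *Under Assumptions 1–4, let $\lambda<\Lambda(\alpha)$ and $\max\{\eta L,\gamma L_\phi\}\le\alpha\delta/140$. For any scheduler,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta(t))\|^2\le\frac{2A}\delta\Big(\frac\Delta{\eta T}+N\Big).
$$

*If $F$ is also $\mu_\theta$-PL, then*

$$
\mathbb E F(\theta(t))-F^\star\le(1-\rho)^t\Delta+\frac{\eta N}\rho,\qquad \rho=\delta\Big(\frac A{\eta\mu_\theta}+\frac1{\gamma\mu}\Big)^{-1}.
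$$

*Proof.* Since $0\le P\le\operatorname{avg}R_k$, we have $W\ge0$ and $W(0)\le\Delta$. Summing (10) proves the first bound. Under the PL condition on $F$,

$$
W\le\frac{AZ}{2\mu_\theta}+\frac{\eta Y^2}{2\gamma\mu}\le\frac{\eta\delta Z}{2\rho}.
$$

Hence $\mathbb E_tW^+\le(1-\rho)W+\eta N$, which gives the second bound. ∎

**Theorem 2 (Top-$\alpha$ with Bounded Dissimilarity).** *Let $\alpha<1$ and $\lambda<\Lambda_{\rm top}(\alpha)$. There are $c_0,C_0>0$, depending only on $(\alpha,\lambda)$, with the following property. Under Assumptions 1–3 and 5, top-$\alpha$ scheduling with $\max\{\eta L,\gamma L_\phi\}\le c_0$ satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta(t))\|^2\le C_0\Big(\frac\Delta{\eta T}+H^2+\frac{\gamma^2L_\phi\sigma_\phi^2}\eta\Big).
$$

*Proof.* For $\alpha<\frac14$, the thresholds agree and Theorem 1 applies. Otherwise, use Lemma 3 with $x_k=e_k+\xi_k$. Note that $\Lambda'>2c_\alpha$ and $c_\alpha\ge\frac13$. Define

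$$
W'=(\Lambda'-2c_\alpha)(F-F^\star)+\Lambda'\operatorname{avg}R_k,
$$

$$
X^2=\ell\operatorname{avg}r_k^2,\qquad \Xi^2=\operatorname{avg}\|\xi_k\|^2,\qquad J=\|\bar x+c_\alpha v\| .
$$

By (5), $\operatorname{avg}\|x_k\|^2\le(X+\Xi)^2$. Consequently,

$$
\|v\|\le3(J+X+\Xi),\qquad\|g\|\le\|v\|+(X+\Xi)/\sqrt\alpha. \tag{12}
$$

Lemma 1, smoothness of $F$ and Lemma 3 give $\mathbb E_tW'^+-W'\le-\eta\,\mathbb E_t\mathcal D+2\Lambda'L_\phi\gamma^2\sigma_\phi^2$, where

$$
\mathcal D=J^2+\Big[(1-2\gamma L_\phi)\frac{\Lambda'}\lambda-1\Big]X^2-2X\Xi-\Xi^2-\Lambda'\Xi\|v\|-2\Lambda'\eta L\|v\|^2 .
$$

For small $c_0$, the coefficient of $X^2$ is at least $\frac12(\Lambda'/\lambda-1)>0$. Insert (12), apply Young's inequality to $J\Xi$ and $X\Xi$, and decrease $c_0$ to absorb the last term. This gives $\mathcal D\ge c_1(J^2+X^2)-C_1\Xi^2$. Applying (12) again gives $\mathcal D\ge c_2\|g\|^2-C_2\Xi^2$. All these constants are positive and depend only on $(\alpha,\lambda)$.

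Summing over $t$, with $W'\ge0$ and $W'(0)\le\Lambda'\Delta$, completes the proof. ∎

### Main Divergence Results

The construction has $n=K-n_0$ *active* devices and $n_0$ *filler* devices. The fillers will always be scheduled, which leaves $m'=m-n_0$ slots for active devices.

**Proposition 1 (Divergent Instance).** *Let $n_0$ and $j$ be integers with $0\le n_0<m$, $n_0\ne1$, $m'/2<j\le m'$ and $j<n/2$. Put*

$$
\Gamma=\frac{2j-m'}m\cdot\frac{n-2j}n .
$$

*For every $\lambda_0>1/\Gamma$ there is a noiseless instance satisfying Assumptions 1–3, with a scalar backbone, scalar strongly convex heads and a strongly convex quadratic $F$, that has the following property.*

*For all $\eta>0$ and $0<\gamma\le1$ with $\lambda\ge\lambda_0$, top-$\alpha$ scheduling has $b=0$ in every round and $\theta(t)\to\infty$ exponentially. This holds on an open set of initial points, which includes points where every head is optimal. If $n_0=0$, then $f_k=F$ for every $k$.*

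*Proof.* **Step 1: Parameters.** For small $\varepsilon>0$, choose a smooth 1-periodic function $\psi$ with $-1\le\psi\le1-\varepsilon$ and $\psi=-1$ on $[0,j/n]$. Choose it so that its mean $\kappa$ satisfies $\kappa\ge1-2j/n-2\varepsilon>0$. Set

$$
c=\frac{\varepsilon\kappa}2,\qquad\nu=\frac{\varepsilon c}2,\qquad\varepsilon'=\frac\nu4,\qquad\omega=\frac4{\varepsilon'},\qquad\Gamma'=\frac{\kappa(2j-m')}m .
$$

The instance will have $\mu=1-\varepsilon'$ and $L_{\theta\phi}=1+3\varepsilon'$. Since $\lambda_0\Gamma>1$, we can fix $\varepsilon$ so small that $\lambda\ge\lambda_0$ implies

$$
\eta(1-\varepsilon)(\Gamma'-c)\ge\gamma. \tag{13}
$$

**Step 2: Losses.** For $\theta>0$ and $k=1,\dots,n$, define

$$
\psi_k(\theta)=\psi(\omega\log\theta+k/n),\qquad Q_k(\theta)=\int_0^\theta(\psi_k(y)-\kappa)\,dy .
$$

The phases are equally spaced, so at least $j$ of the values $\psi_k(\theta)$ equal $-1$ at every $\theta>0$. The function $\psi-\kappa$ has a primitive bounded by 1 in absolute value. Integration by parts therefore gives $|Q_k(\theta)|\le2\theta/\omega=\varepsilon'\theta/2$.

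Let $\chi$ be smooth, with $\chi(s)=s$ on $[-1,1]$, $0\le\chi'\le1$, $|\chi''|\le2$, and $\chi'=0$ outside $[-2,2]$. Put $F(\theta)=\frac\nu2(\theta-2)^2$. The active losses are

$$
F_k(\theta,\phi)=F(\theta)+\tfrac12(\phi-\kappa\theta)^2-\theta\chi(s)Q_k(\theta)+\tfrac12Q_k(\theta)^2,\qquad s=\frac\phi\theta-\kappa,
$$

with the last two terms omitted for $\theta\le0$. The filler losses are $F(\theta)+2w_k\theta^2+\frac12\phi^2$, where $|w_k|\ge1$ and $\sum w_k=0$. Such coefficients exist because $n_0\ne1$.

**Step 3: Assumptions.** For an active device and $\theta>0$,

$$
\partial_{\phi\phi}F_k=1-\chi''(s)\frac{Q_k}\theta,\qquad \partial_{\theta\phi}F_k=-\big[(1-\chi'(s))\kappa+\chi'(s)\psi_k\big]+(s+\kappa)\chi''(s)\frac{Q_k}\theta .
$$

Thus $|\partial_{\phi\phi}F_k-1|\le\varepsilon'$ and $|\partial_{\theta\phi}F_k|\le1+3\varepsilon'$. Moreover,

$$
\partial_{\theta\theta}\big[\theta\chi(s)Q_k\big]=(s+\kappa)^2\chi''\frac{Q_k}\theta+2\big[\chi-(s+\kappa)\chi'\big]Q_k'+\chi\,\theta Q_k'' .
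$$

The quantities $Q_k/\theta$, $Q_k'$ and $\theta Q_k''$ are bounded, and $\chi'$ has compact support. Hence $\partial_{\theta\theta}F_k$ is bounded.

As $\theta\downarrow0$, the two omitted terms and their gradients are $\mathcal O(\theta)$, uniformly in $\phi$. So $F_k$ is continuously differentiable, and the Lipschitz bounds hold globally.

On the cone $\theta>0$, $|\phi-\kappa\theta|\le\theta$, the loss is

$$
F_k=F(\theta)+\tfrac12\big(\phi-\kappa\theta-Q_k(\theta)\big)^2. \tag{14}
$$

By strong convexity, $f_k=F$ and $\phi_k^\star=\kappa\theta+Q_k$, where $Q_k=0$ for $\theta\le0$. This minimizer is 1-Lipschitz. The filler terms cancel in (2), so the global objective is $F$. Assumptions 1–3 hold with $L_\phi=1+\varepsilon'$ and a finite $L_\theta$.

**Step 4: Invariant.** Take $1<\theta(0)<\frac43$ and $|\phi_k(0)-\kappa\theta(0)|<\varepsilon'\theta(0)$ for active $k$. The filler heads are arbitrary. This set is open and allows $\phi_k(0)=\phi_k^\star(\theta(0))$ for all $k$.

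Define a lag variable by $x(0)=0$ and $x^+=(1-\gamma)x+\theta^+-\theta$. Also define

$$
B=F'(\theta)+2\varepsilon'\theta=\nu\big(\tfrac32\theta-2\big),\qquad I=cx-B .
$$

We prove by induction that

$$
\theta\ge1,\qquad0\le x\le\theta,\qquad|\phi_k-\kappa(\theta-x)|\le\varepsilon'\theta\ \text{ for active }k,\qquad I>0. \tag{15}
$$

These conditions hold initially. Suppose that they hold in the current round. Since $\kappa+\varepsilon'<1$, every active device lies inside the cone of (14). Its gradient is $G_k=F'(\theta)+(\phi_k^\star-\phi_k)\psi_k$, and $|\phi_k^\star-\phi_k-\kappa x|\le2\varepsilon'\theta$. Using $|F'(\theta)|\le\nu\theta$, we get

$$
G_k\le\kappa x\psi_k+B,\qquad|G_k|\le2\theta .
$$

Each filler has $|G_k|\ge(4-\nu)\theta>2\theta$, so all fillers are scheduled. Their gradients sum to $n_0F'(\theta)\le n_0B$, and $b=0$.

Put $z=\kappa x-B\ge I>0$. At least $j$ active devices have $\psi_k=-1$, and hence $G_k\le-z$. Every active device has

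$$
G_k\le(1-\varepsilon)\kappa x+B=z-2I<z .
$$

The $j$ highest-ranked active gradients have modulus at least $z$, so they are all at most $-z$. They are scheduled because $j\le m'$. The other $m'-j$ scheduled active gradients are each at most $\kappa x+B$. Summing gives $mv\le-(2j-m')\kappa x+mB$, and therefore

$$
\theta^+-\theta\ge\eta\big[(\Gamma'-c)x+I\big]>0. \tag{16}
$$

Next,

$$
\theta^+-x^+=(1-\gamma)(\theta-x)+\gamma\theta,\qquad\phi_k^+=(1-\gamma)\phi_k+\gamma(\kappa\theta+Q_k).
$$

Together with (16), these identities preserve the first three conditions in (15). Finally, $\frac32\nu\le\varepsilon c$, so (13) and (16) give

$$
I^+-I=-c\gamma x+\big(c-\tfrac32\nu\big)(\theta^+-\theta)\ge(1-\varepsilon)c\eta I .
$$

This closes the induction and shows that $I(t)\ge(1+(1-\varepsilon)c\eta)^tI(0)$. Since $I\le c\theta+2\nu$, the backbone diverges exponentially. ∎

**Theorem 3 (Sharpness).** *Let $\alpha\in(0,1)$ be rational.*

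1. *If $\lambda_0>\Lambda_{\rm top}(\alpha)$, the conclusion of Proposition 1 holds for some $K,m$ with $m/K=\alpha$. Assumptions 1–5 hold with $\sigma_\phi=\beta=V=H=0$.*
2. *If $\lambda_0>\Lambda(\alpha)$, that conclusion holds for some $K,m$ with $m/K=\alpha$. Assumptions 1–4 hold with $\sigma_\phi=\beta=V=0$.*

*In both cases, $F(\theta(T))$ and $\frac1T\sum_{t<T}|F'(\theta(t))|^2$ tend to infinity. Part 1 holds for every pair with $m/K=\alpha$ when $\alpha\le\frac13$, and for every such pair with $4\mid K+m$ otherwise.*

*Proof.* For part 1, take $n_0=0$. If $\alpha\le\frac13$, take $j=m$, which gives $\Gamma=1-2\alpha$. Otherwise take $j=(K+m)/4$. Then $m/2<j\le m$, $j<K/2$ and $\Gamma=(1-\alpha)^2/(4\alpha)$.

Part 2 follows from part 1 when $\alpha\le\alpha_0$. For $\alpha>\alpha_0$, take $j=\lfloor(\sqrt2-1)(K-m)\rfloor$ and $n_0=m-j$. Since $\alpha>(\sqrt2-1)(1-\alpha)$, these choices are admissible for large $K$. As $K\to\infty$,

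$$
\Gamma=\frac{j(K-m-j)}{m(K-m+j)}\longrightarrow(\sqrt2-1)^2\,\frac{1-\alpha}\alpha=\frac1{\Lambda(\alpha)} .
$$

Choose $K$ with $\lambda_0\Gamma>1$ and apply Proposition 1. ∎

**Remark 1.** On these runs, the supremum $\bar G$ in (1) is infinite, so the bound of [1] is vacuous rather than contradicted. With full participation, the same instances converge linearly at the same stepsize ratio once the stepsizes are small. This is Theorem 1 with $\alpha=1$ and $N=0$.

**Remark 2.** All losses in part 1 are nonnegative. Some filler losses in part 2 are unbounded below, which the assumptions allow. A second backbone coordinate $\vartheta$, initialized at zero, removes this feature.

Decrease $j$ by one if necessary so that $n_0$ is even, and take $w_k=\pm1$. Add $2\nu+16\vartheta^2/\nu$ to each active loss, and replace the filler losses by

$$
\tfrac\nu4\big[(\theta-4)^2+(\theta+8w_k\vartheta/\nu)^2\big]+\tfrac12\phi^2 .
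$$

All losses are now nonnegative, and the global objective is still a strongly convex quadratic. At $\vartheta=0$, the filler gradients are $(\nu(\theta-2),\,4w_k\theta)$. The fillers are therefore still scheduled, $\vartheta$ stays zero, $b=0$, and Step 4 applies unchanged.
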